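# How Slowly Can Nash Equilibria Converge in High-frequency Market Making?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Ding (2024) proved that the stationary Nash equilibria of their two-player market making game converge as the time increment $\Delta$ tends to zero, provided that the continuous-time equilibrium is unique. They obtained the rate $O(\Delta)$ for one market maker, and no rate for two. Under the same uniqueness assumption, we show that a rate $O(\Delta^\theta)$ always holds, and that the worst-case exponent on a grid of $N+1$ prices is
$$\theta_N=\exp\bigl(-4N\log N+O(N)\bigr).$$
The main result is a family of games within their model whose continuous-time equilibrium is unique, even among time-dependent Markov strategies, and whose error has this exact order. With twelve prices, the exponent is already below $10^{-10}$. The games are non-generic and use tailored order intensities and price impact, but the price impact can be arbitrarily small. The bounds hold both for the original discretization and for exact sampling of the continuous-time market.

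## 1 Introduction

A market maker earns the spread between her bid and her ask. Since Avellaneda and Stoikov (2008), the choice of these quotes has usually been modeled as a continuous-time control problem. When several market makers compete for the same orders, it becomes a general-sum stochastic game (see, e.g., Luo and Zheng (2021) and Cont and Xiong (2024)).

Reinforcement learning algorithms act on a time grid $\{i\Delta\}_{i\ge0}$, so they can at best find an equilibrium of a discretized game. Zheng and Ding (2024) studied the resulting error when the mid-price is a controlled birth–death chain. For one market maker with a unique optimal policy, they showed that the policy is recovered exactly for small $\Delta$ and that the value error is $O(\Delta)$. For two market makers with a unique continuous-time equilibrium, they proved convergence without a rate. Does the rate $O(\Delta)$ survive competition? If not, what replaces it?

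We answer both questions for stationary equilibria of the discretized game. If the continuous-time equilibrium is unique, the error is bounded by a power of $\Delta$ (Theorem 1). For $N\ge11$, we construct games on $N+1$ prices that satisfy all the assumptions of Zheng and Ding, and in which the errors in values and in strategies have exact order $\Delta^{\theta}$. Here $1/\theta$ is a product of $2N-6$ integers, most of which can be of order $N^2$ (Theorem 2). The two bounds give the same leading term $4N\log N$ for $\log(1/\theta)$ (Corollary 3).

Games with short stages have been studied from several directions. Neyman (2013) analyzed their limits and approximate equilibria. Sorin and Vigeral (2016) and Sorin (2018) treated the zero-sum case, where the Shapley operator is nonexpansive. Höfer et al. (2025) proved uniqueness for small steps, and convergence, in a class of finite-horizon games. Doraszelski and Escobar (2010) showed that the stationary equilibria of generic stochastic games are regular. To our knowledge, no earlier work determines the worst-case discretization rate of a unique general-sum equilibrium.

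The closest quantitative results come from complexity theory. Etessami and Yannakakis (2010) gave three-player one-shot games in which extremely accurate approximate equilibria are far from exact ones. Hansen et al. (2012) bounded the algebraic degree of the value of a discounted zero-sum game with $n$ states and $m$ actions by $(2m+5)^n$, with examples of degree $m^{n-1}$. High degree alone does not cause slow convergence, since discounted zero-sum values are locally Lipschitz in the data.

Our upper bound follows the semialgebraic approach of Bewley and Kohlberg (1976). It adapts the elimination of strategies in Hansen et al. (2012), and the deformation method used there and in Jeronimo et al. (2013). We prove the required estimate directly, because the general Łojasiewicz bound of Basu and Mohammad-Nezhad (2024) would lose a factor of two in the leading term.

Our lower bound starts from the classical chain of equations $x_{i+1}=x_i^{d}$ (see Example 1 in Basu and Mohammad-Nezhad (2024)). It also uses an identity payoff matrix for one player, as in imitation games (McLennan and Tourky, 2010). The new work is to realize this chain with two players who have symmetric spread revenues and share one nearest-neighbor price process, while using all but five states and keeping the equilibrium globally unique.

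Section 2 recalls the game. Section 3 defines the discretizations and states the upper bound. Section 4 states the lower bound and its consequences, and Section 5 discusses their scope. The proofs are given in the Appendix.

## 2 Two-player High-frequency Market Making

We use the continuous-time game $\mathcal G_0$ of Zheng and Ding (2024, Section 5), with the tick as the unit of price. Throughout, $\|\cdot\|$ is the maximum norm.

**The states and the actions.** Prices lie in $\{0,1,\dots,N\}$. The states are $j=1,\dots,n$, where $n=2N-1$, and the mid-price in state $j$ is $j/2$. Market maker $\mathrm{MM}_k$, $k=1,2$, chooses an ask and a bid,
$$a^k=(p^{a,k},p^{b,k})\in\mathcal A=\{0,\dots,N\}^2.$$
We write $a=(a^1,a^2)$. The *depths* of her quotes in state $j$ are $d^{a,k}=p^{a,k}-j/2$ and $d^{b,k}=j/2-p^{b,k}$.

**The transition rates and the rewards.** The state moves down and up at rates $\lambda_j(a)=(\lambda_j^-(a),\lambda_j^+(a))$. Their dependence on $a$ is the price impact. For $V\in\mathbb R^n$, put
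$$\nabla_jV=(V_{j-1}-V_j,\;V_{j+1}-V_j),$$
where the missing component at $j=1$ or $j=n$ is zero. The generator is given by $(Q(a)V)_j=\lambda_j(a)\cdot\nabla_jV$. With transaction cost $c$, the expected reward rate of $\mathrm{MM}_k$ is
$$r_j^k(a)=\sum_{\star\in\{a,b\}}(d^{\star,k}-c)\,\frac{\Upsilon^-(|d^{\star,k}|)}{\Upsilon^+\bigl(d^{\star,k}-\min(d^{\star,1},d^{\star,2})\bigr)} .$$
The following standing assumption collects Assumptions 1 and 2 of Zheng and Ding.

**Assumption 1.** All transition rates are positive, except that $\lambda_1^-=\lambda_n^+=0$. On $[0,\infty)$, the function $\Upsilon^-$ is positive, bounded and decreasing. The function $\Upsilon^+$ is increasing, bounded, and bounded away from zero.

**The strategies and the Nash equilibrium.** A Markov strategy $\pi^k_t(\cdot|j)$ is a distribution on $\mathcal A$ that depends measurably on $t$. Strategies that agree for almost every $t$ are identified, and a strategy is *stationary* if it does not depend on $t$. Each player maximizes her expected reward, discounted at rate $\gamma>0$. A pair of Markov strategies is a *Nash equilibrium* if neither player has a profitable Markov deviation from any initial state.

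Zheng and Ding impose a continuity condition in $t$. Every measurable deviation is an almost everywhere limit of continuous ones, so an equilibrium among continuous strategies is also an equilibrium in our sense. Our uniqueness statement therefore covers that class as well.

## 3 Time-discretization and Convergence Rate

### 3.1 Discrete-time models

In both models below, the players observe the state and choose quotes at the times $i\Delta$. Each model is specified by its one-step payoff $T^k_\Delta(a)V$ for a continuation value $V$.

The game $\mathcal G_\Delta$ of Zheng and Ding has
$$T_\Delta^k(a)V=\Delta r^k(a)+e^{-\gamma\Delta}\bigl(I+\Delta Q(a)\bigr)V .$$
(Their Section 5.2 prints $I-\Delta Q$. We use the sign of their single-player transition matrix and their appendix.)

In the *exactly sampled* game $\widetilde{\mathcal G}_\Delta$, the quotes stay in the continuous-time market until the next decision time:
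$$T_\Delta^k(a)V=\int_0^\Delta e^{t(Q(a)-\gamma I)}r^k(a)\,dt+e^{\Delta(Q(a)-\gamma I)}V .$$
We include this model to show that slow convergence is not caused by the first-order approximation of the transition matrix.

All three games have stationary equilibria (Guo and Hernández-Lerma, 2005, Theorem 5.1; Filar and Vrieze, 1997, Theorem 4.6.4). We write $\pi_0$ and $\pi_\Delta$ for stationary equilibrium pairs in continuous and discrete time, and $V_0$ and $V_\Delta$ for their pairs of value vectors.

### 3.2 Convergence rate as $\Delta\to0$

**Theorem 1.** *Suppose that $\mathcal G_0$ has exactly one stationary Nash equilibrium, and let $D=(2|\mathcal A|+2)^{n+1}$. There is a constant $C$, depending on the game, such that for all sufficiently small $\Delta$, every stationary equilibrium of $\mathcal G_\Delta$ or $\widetilde{\mathcal G}_\Delta$ satisfies*
$$\|\pi_\Delta-\pi_0\|+\|V_\Delta-V_0\|\le C\Delta^{1/D}.$$

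The equilibrium conditions involve about $2n|\mathcal A|$ unknowns, but only $n+1$ appears in the exponent of $D$. Once the supports are fixed, the conditions of the two players separate, and each set of conditions is linear in the opponent's strategy.

## 4 Lower Bound

### 4.1 Games with slow convergence

For $N\ge11$ and $3\le j\le n-3$, let
$$\bar m_j=\Bigl\lfloor\frac{j+1}{4}\Bigr\rfloor\Bigl\lfloor\frac{2N-j+1}{4}\Bigr\rfloor .$$
Both factors are at least $1$ and one of them is at least $3$, so $\bar m_j\ge3$. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\Delta\to0$.

**Theorem 2.** *Let $N\ge11$, $\gamma>0$ and $0\le c<1/2$. Choose odd integers $m_j\in[3,\bar m_j]$ for $3\le j\le n-3$, and set*
$$\theta=\prod_{j=3}^{n-3}m_j^{-1}.$$
*There is a market making game satisfying Assumption 1, with $\Upsilon^-$ and $\Upsilon^+$ strictly monotone, such that:*

*(i) $\mathcal G_0$ has exactly one Nash equilibrium in Markov strategies, and it is stationary.*

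*(ii) Uniformly over the stationary equilibria of $\mathcal G_\Delta$ and of $\widetilde{\mathcal G}_\Delta$,*
$$\|V_\Delta-V_0\|\asymp\Delta^\theta\qquad\text{and}\qquad\|\pi_\Delta-\pi_0\|\asymp\Delta^\theta .$$

*Moreover, the transition rates can be taken arbitrarily close to fixed rates that do not depend on the quotes.*

In the construction, each player mixes over $m_j$ quotes in state $j$. When the value of $\mathrm{MM}_1$ in state $j+1$ changes, $\mathrm{MM}_2$ must adjust her mixture to keep $\mathrm{MM}_1$ indifferent. We choose the price impact so that this adjustment cancels the effect of the change on state $j$, up to a term of order $m_j$. To balance an error of size $\delta$ in the equation for state $j$, the next value must therefore move by about $\delta^{1/m_j}$. These roots compound along the price grid.

### 4.2 Tradeoff between error and sampling frequency

Let $\theta_N$ be the supremum of all $\theta$ with the following property: in every game on $N+1$ prices with a unique continuous-time equilibrium, the stationary equilibria of $\mathcal G_\Delta$ satisfy $\|V_\Delta-V_0\|=O(\Delta^\theta)$.

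**Corollary 3.** *As $N\to\infty$,*
$$\log(1/\theta_N)=4N\log N+O(N).$$
*The same holds with strategies in place of values, and with $\widetilde{\mathcal G}_\Delta$ in place of $\mathcal G_\Delta$.*

For $N=11$, the largest admissible $m_3,\dots,m_{18}$ are
$$5,3,3,3,7,5,5,5,9,5,5,5,7,3,3,3,$$
which gives $1/\theta=3^8\,5^7\,7^2>2.5\times10^{10}$.

In these games, and within the small-$\Delta$ regime, accuracy $\varepsilon$ requires a sampling frequency of order $\varepsilon^{-1/\theta}$, even if the discretized game is solved exactly. For one market maker, a frequency of order $\varepsilon^{-1}$ suffices. Moreover, the discrete equilibria always satisfy the continuous-time optimality equations up to $O(\Delta)$, by (1) below. Thus the residual in those equations can be far smaller than the actual error.

The examples are necessarily exceptional, in the following sense.

**Proposition 4.** *Fix all the data of a game except $\gamma$. For all but finitely many $\gamma>0$, if $\mathcal G_0$ has a unique stationary equilibrium, then the stationary equilibria of $\mathcal G_\Delta$ satisfy $\|\pi_\Delta-\pi_0\|+\|V_\Delta-V_0\|=O(\Delta)$.*

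## 5 Conclusion and Discussion

The two-player convergence theorem of Zheng and Ding can be strengthened to a power rate. Under its own hypotheses, however, the best uniform exponent is $N^{-(4+o(1))N}$. Without price impact, as in their experiments, the stationary equilibrium strategies of $\mathcal G_\Delta$ do not depend on $\Delta$ at all. Theorem 2 shows that a small price impact does not guarantee similar behavior. A useful rate needs a further hypothesis, such as regularity of the equilibrium.

Our statements are asymptotic in $\Delta$, with constants that depend on the game. The construction also chooses $\Upsilon^-$ so that many depths earn the same revenue. We do not know the worst-case exponent when $\Upsilon^-$ is required to be exponential.

## A Proof of Theorem 1

### A.1 General results for controlled Markov chains

Define $H^k(a;V)=r^k(a)+Q(a)V-\gamma V$ and $H^k_\Delta(a;V)=(T^k_\Delta(a)V-V)/\Delta$, extended bilinearly to mixed actions. Uniformly for bounded $V$, Taylor expansion gives
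$$H_\Delta^k(a;V)=H^k(a;V)+\Delta R^k(a;V)+O(\Delta^2),\tag{1}$$
where
$$R^k(a;V)=\begin{cases}-\gamma Q(a)V+\tfrac12\gamma^2V&\text{for }\mathcal G_\Delta,\\[2pt] \tfrac12\bigl(Q(a)-\gamma I\bigr)H^k(a;V)&\text{for }\widetilde{\mathcal G}_\Delta.\end{cases}\tag{2}$$
The *local game* in state $j$ at $(V^1,V^2)$ is the bimatrix game with payoffs $H_j^k(\cdot\,;V^k)$.

**Lemma 5.** *(a) In a Nash equilibrium of $\mathcal G_0$, the continuation values $V^k(t)$ are bounded and Lipschitz. For almost every $t$ and every $j$, the pair $\pi_t(\cdot|j)$ is an equilibrium of the local game at $V(t)$, with payoffs $-\dot V_j^k(t)$.*

*(b) A stationary pair $\pi$ is an equilibrium of $\mathcal G_0$ with values $V$ if and only if each $\pi(\cdot|j)$ is an equilibrium of the local game at $V$ with payoffs zero. The same holds for the discretized games, with $H_\Delta$ in place of $H$.*

*Proof.* Fix the opponent's strategy. By dynamic programming, the best-response value $\bar V$ of $\mathrm{MM}_k$ is the unique bounded Lipschitz solution of
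$$-\dot{\bar V}_j=\max_{a^k}H_j^k\bigl(a^k,\pi_t^{3-k}(\cdot|j);\bar V\bigr).$$
By Dynkin's formula, $\bar V-V^k$ is the expected discounted integral of the nonnegative gap between this maximum and the payoff of $\pi_t^k$. In equilibrium, $\bar V(0)=V^k(0)$. The chain started at $j$ is still at $j$ at time $t$ with positive probability. Hence the gap vanishes for every $j$ and almost every $t$, and $\bar V=V^k$. Conversely, a vanishing gap makes $\pi^k$ a best response.

This proves the continuous-time claims. The discrete-time claim is Theorem 4.6.5 of Filar and Vrieze (1997). ∎

A *sign class* of a finite family of polynomials is the set of points at which its members take prescribed signs in $\{-,0,+\}$.

**Lemma 6.** *Let $\mathcal P\subset\mathbb R[h,x_1,\dots,x_k]$ be finite, with degrees at most $d$ in $x$, where $d\ge1$. For $h\in(0,1]$, let $X_h\subset\mathbb R^k$ be a nonempty compact union of sign classes of $\mathcal P(h,\cdot)$, and let $t(h)=\max_{X_h}x_1$. If $t(h)\to t_0\in\mathbb R$ as $h\to0$, then*
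$$|t(h)-t_0|=O\bigl(h^{1/(2d)^k}\bigr).$$

*Proof.* For $\mathcal R\subseteq\mathcal P$ and $\varepsilon>0$, put
$$G=\sum_{P\in\mathcal R}P^2-\varepsilon x_1+\varepsilon^2\sum_{i=1}^kx_i^{2d+1}.$$
The equations $\partial G/\partial x_i=0$ express each $x_i^{2d}$ as a polynomial in $x$ of degree less than $2d$, with coefficients in $\mathbb R[h,\varepsilon,\varepsilon^{-1}]$. Modulo these equations, the $(2d)^k$ monomials with all exponents below $2d$ therefore span all polynomials over this ring.

By the Cayley–Hamilton theorem, the first coordinate of every critical point of $G$ is a root of a fixed monic polynomial of degree $(2d)^k$ over the same ring. Multiply this polynomial by the least power of $\varepsilon$ that clears denominators, and set $\varepsilon=0$. The result is a nonzero polynomial $\Phi_{\mathcal R}(h,t)$ of degree at most $(2d)^k$ in $t$.

Fix $h$. Among the maximizers of $x_1$ on $X_h$, choose $x^*$ so that the set $\mathcal R$ of polynomials vanishing at $x^*$ is maximal. Let $K$ be the set of maximizers in the sign class of $x^*$. By maximality, no further polynomial vanishes at a limit point of $K$, so $K$ is compact. Choose a compact neighborhood $U$ of $K$ on which the polynomials outside $\mathcal R$ keep their signs. Every common zero of $\mathcal R$ in $U$ then belongs to $X_h$.

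Let $x^\varepsilon$ minimize $G$ on $U$. Comparison with $x^*$ gives
$$\sum_{P\in\mathcal R}P(h,x^\varepsilon)^2\le\varepsilon\bigl(x_1^\varepsilon-t(h)\bigr)+O(\varepsilon^2).$$
Every limit point of $x^\varepsilon$ as $\varepsilon\to0$ is thus a common zero of $\mathcal R$ with $x_1\ge t(h)$, and so lies in $K$. For small $\varepsilon$, the point $x^\varepsilon$ is therefore interior to $U$ and is a critical point of $G$. Passing to the limit gives $\Phi_{\mathcal R}(h,t(h))=0$.

Divide each $\Phi_{\mathcal R}$ by a power of $h$ so that $\Phi_{\mathcal R}(0,\cdot)\not\equiv0$. For small $h$, and the set $\mathcal R$ chosen at $h$,
$$C^{-1}|t(h)-t_0|^{(2d)^k}\le|\Phi_{\mathcal R}(0,t(h))|\le Ch .$$
One constant $C$ suffices because there are finitely many $\mathcal R$. ∎

### A.2 Proof of Theorem 1

Fix nonempty sets $I_j,J_j\subseteq\mathcal A$ for each state. Let $Z^1(h)$ consist of all $(V,y)$ such that $V\in\mathbb R^n$, each $y_j$ is a distribution on $J_j$, and
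$$H_j^1(b,y_j;V)\le h\quad(b\in\mathcal A),\qquad H_j^1(b,y_j;V)\ge-h\quad(b\in I_j).$$
Define $Z^2(h)$ by exchanging the players. Evaluating these inequalities where $V$ is largest and smallest gives $\gamma\|V\|\le\max|r|+h$. Hence both sets are compact.

Discrete-time values are bounded uniformly for small $\Delta$. By (1) and Lemma 5(b), every discrete stationary equilibrium lies in $Z^1(C\Delta)\times Z^2(C\Delta)$, where $I_j$ and $J_j$ are its supports.

These products shrink as $h$ decreases, and there are finitely many choices of supports. We therefore need only consider supports for which the product is nonempty for every $h>0$. The intersection over $h$ is then nonempty, and by Lemma 5(b) and uniqueness it is the single point given by $(\pi_0,V_0)$. So the maximum and minimum of every coordinate over $Z^k(h)$ converge to its equilibrium value.

Project $Z^1(h)$ onto the $n+1$ coordinates $(V,t)$, where $t=y_j(b)$ for some $j$ and $b$. A point belongs to the projection exactly when $n$ linear systems are feasible, one for each $y_i$. After adding slack variables, each system has the form $Mu=q$, $u\ge0$.

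Such a system is feasible if and only if it has a basic feasible solution. By Cramer's rule, this is determined by the signs of the minors of $[M\,|\,q]$. At most $|\mathcal A|+1$ columns of this matrix are nonconstant, and their entries are affine in $(V,t,h)$. The projection is thus a union of sign classes of polynomials of degree at most $|\mathcal A|+1$.

Apply Lemma 6 to each coordinate and its negative, for every $j$ and $b$, and repeat the argument for $Z^2(h)$. This proves the theorem. ∎

## B Proof of Theorem 2

It suffices to treat $\gamma=1$. For general $\gamma$, multiply $\Upsilon^-$ and all transition rates by $\gamma$, which only rescales time.

### B.1 Construction of the game

We use three small positive parameters, chosen in the order $\mu$, $\kappa$, $\eta$. In Sections B.1 and B.2, constants in $O(\cdot)$ may depend on $N,c,\mu,\kappa$, but not on $\eta$, on time, or on the equilibrium. The states $3,\dots,n-3$ are called *inner* states.

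**The intensities.** For $d\in\{\frac12,1,\frac32,\dots,N-\frac12\}$, set
$$(d-c)\Upsilon^-(d)=\begin{cases}80,&d=\frac12,\\75,&d=1,\\100,&\frac32\le d\le N-1,\\100-\kappa,&d=N-\frac12.\end{cases}$$
Since $75/(1-c)>100/(\frac32-c)$, these values of $\Upsilon^-$ are strictly decreasing. Extend $\Upsilon^-$ to a positive, strictly decreasing function on $[0,\infty)$ with $\Upsilon^-(0)=\Upsilon^-(\frac12)+1$. Put
$$\Upsilon^+(d)=\Bigl(1-\eta^{3/2}\frac d{1+d}\Bigr)^{-1}.$$

We work with running costs $g_j^k=200-r_j^k$, and call the depths in $[\frac32,N-1]$ *good*. Near the ends of the grid, one side has no good depth. Whatever the opponent does, the least running cost available in state $j$ is $\rho_j+O(\eta^{3/2})$, where
$$\rho=(20,25,0,\dots,0,25,20).$$

**The designated actions.** In each state we designate a set of actions for each player. Outside the inner states, their depths (ask, bid) are as follows.

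| State | $\mathrm{MM}_1$ | $\mathrm{MM}_2$ |
|---|---|---|
| $1$ | $(\frac32,\frac12)$ | $(\frac32,\frac12)$ |
| $2$ | $(\frac{5+x}2,1)$, $x=\pm1$ | $(\frac{9+y}2,1)$, $y=\pm1$ |
| $n-2$ | $(\frac32,\frac32)$ | $(\frac32,\frac32)$ |
| $n-1$ | $(1,2)$ | $(1,2)$ |
| $n$ | $(\frac12,\frac32)$ | $(\frac12,N-\frac12)$ |

An inner state $j$ has $\lfloor(j-1)/2\rfloor$ good bid depths. Allow $\mathrm{MM}_1$ the smallest $\lfloor(j+1)/4\rfloor$ of them, and $\mathrm{MM}_2$ the largest $\lfloor(j+1)/4\rfloor$. These two sets share at most the median. Do the same for the asks, with $2N-j$ in place of $j$. Each player now has $\bar m_j$ combinations. Designate any $m_j$ of them and label them $1,\dots,m_j$.

In a designated pair, $\mathrm{MM}_1$ never quotes deeper than $\mathrm{MM}_2$. Hence, on designated pairs,
$$g_j^1=\rho_j,\qquad g_j^2=\rho_j+\kappa\mathbf 1_{\{j=n\}}+O(\eta^{3/2}).\tag{3}$$
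In state 2, evaluating $d/(1+d)$ at $d=2+(y-x)/2$ gives the exact formula
$$g_2^2=25+\sigma(31-3x+3y+xy),\qquad\sigma=\tfrac{100}{48}\eta^{3/2}.\tag{4}$$

**The base rates.** Define $\ell\in\mathbb R^n$ by
$$\ell_1=\ell_n=21,\qquad \ell_{n-1}=24,\qquad\ell_j=24\cdot2^{2-j}\quad(2\le j\le n-2).$$
Let $\bar\lambda_1=(0,\frac13)$ and $\bar\lambda_n=(\frac13,0)$. In inner states, let
$$f_j=(\tfrac12,1),\qquad\bar\lambda_j=(1,0)+\mu f_j .$$
For $j\in\{2,n-2,n-1\}$, let
$$\bar\lambda_j^-=\bar\lambda_j^+=\frac{\ell_j-\rho_j}{\ell_{j-1}+\ell_{j+1}-2\ell_j}>0.$$
In particular, $\bar\lambda_2=(\frac1{15},\frac1{15})$. Put
$$f_2=(-\tfrac53,\tfrac12)-\bar\lambda_2=(-\tfrac{26}{15},\tfrac{13}{30}).$$
Let $\bar Q$ be the generator with rates $\bar\lambda$. Substitution shows that
$$\ell=\rho+\bar Q\ell,\qquad f_j\cdot\nabla_j\ell=0\quad(2\le j\le n-3).\tag{5}$$

Let $W$ solve $W_j=\kappa\mathbf 1_{\{j=n\}}+(\bar QW)_j$. By irreducibility, $W>0$. For $j<n$ we have
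$$\bar\lambda_j^+(W_{j+1}-W_j)=W_j+\bar\lambda_j^-(W_j-W_{j-1}),$$
so $W$ is strictly increasing, by induction. It follows that
$$\omega_j:=f_j\cdot\nabla_jW>0\qquad(2\le j\le n-3).$$
For $j=2$, this follows from the signs of $f_2$. For inner $j$, it follows from $\mu\omega_j=2W_j-W_{j-1}$.

By (5), the vectors $\nabla_j\ell$ and $\nabla_j(\ell+W)$ are therefore linearly independent for $2\le j\le n-3$. Define $e_j\in\mathbb R^2$ by
$$e_j\cdot\nabla_j\ell=1,\qquad e_j\cdot\nabla_j(\ell+W)=0 .$$

**The price impact of designated pairs.** In states $1,n-2,n-1,n$, the designated pair has rates $\bar\lambda_j$. For $2\le j\le n-3$, designated pairs have rates
$$\lambda_j(a)=\bar\lambda_j+A(a)e_j+B(a)f_j,$$
where $A$ and $B$ depend on $j$ as follows.

In state 2, with $\beta=-3\sigma/\omega_2$, set
$$A=\eta(1-\eta x)y,\qquad B=\eta x+\beta(1-\eta x)y.\tag{6}$$

In an inner state, write $m=m_j$ and define
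$$P_i(s)=\sum_{l=1}^i(1-s)^{m-l},\qquad P(s)=\sum_{i=1}^mP_i(s).$$
The polynomials $P_1,\dots,P_m$ form a basis of the polynomials of degree less than $m$. With $P_0=0$, they satisfy
$$(1-s)P_i-P_{i-1}=(1-s)^m.\tag{7}$$
Define $\varphi\in\mathbb R^m$ by
$$\sum_i\varphi_iP_i(s)=20\mu\bigl(ms^m-sP(s)\bigr)+20\eta\bigl(s^m+(1-s)^m\bigr).\tag{8}$$
The right side has degree less than $m$ because $m$ is odd. Fix $\mu$ so small that $\|\varphi\|\le1$ in every inner state for all $\eta\le\mu$. This choice depends only on the $m_j$.

The $m\times m$ matrices $A$ and $B$, whose rows belong to $\mathrm{MM}_1$, are given by
$$(Ay)_i=\eta\,\varphi\cdot y+20\eta^2(y_{i-1}-y_i),\qquad B=\eta I,\tag{9}$$
where $y_0=0$. In both (6) and (9), the entries satisfy $|A|\le\eta+O(\eta^2)$ and $B=O(\eta)$.

**The price impact of other pairs.** For every remaining pair, set
$$\lambda_j(a)=\bar\lambda_j+\nu_j(a)\,\kappa\,\frac{\nabla_j\ell}{\nabla_j\ell\cdot\nabla_j\ell}.$$
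Here $\nu_j(a)=2$ if exactly one of the two actions is undesignated, and $\nu_j(a)=4$ if both are.

There is one exception. Let $a^\circ$ be the pair designated in state 1, in which both players ask $2$ and bid $0$. Neither of its actions is designated in state 2 or state 3. We allow $\nu_2(a^\circ)\in\{4,5\}$ and make the choice in Section B.3. Until then, the argument covers both choices.

Taking $\kappa$ and then $\eta$ small makes all rates as close to $\bar\lambda$ as desired. In particular, Assumption 1 holds.

### B.2 Uniqueness of the continuous-time equilibrium

Take any Markov equilibrium and put $L^k(t)=200-V^k(t)$. By Lemma 5(a), for almost every $t$ the players are in equilibrium in the local game with *costs*
$$g_j^k(a)+\lambda_j(a)\cdot\nabla_jL^k-L_j^k,\tag{10}$$
and their equilibrium costs are $-\dot L_j^k$.

Every bounded Lipschitz $u:[0,\infty)\to\mathbb R^n$ satisfies
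$$u(t)=-\int_0^\infty e^{-s}e^{s\bar Q}(\dot u+\bar Qu-u)(t+s)\,ds.$$
Since $e^{s\bar Q}$ is a stochastic matrix,
$$\sup_t\|u\|\le\operatorname*{ess\,sup}_t\|\dot u+\bar Qu-u\|.\tag{11}$$

**Step 1 — Only designated actions are used.**

The $L^k$ are bounded independently of $\kappa$ and $\eta$. An equilibrium cost is a minimum over the player's own actions. So, for $\eta$ small relative to $\kappa$, it differs from $\rho_j+(\bar QL^k)_j-L^k_j$ by at most $C\kappa$, with $C$ independent of $\kappa$. By (5) and (11), $\|L^k-\ell\|\le C\kappa$. Take $\kappa$ small enough that this implies
$$\nabla_j\ell\cdot\nabla_jL^k\ge\tfrac34\,\nabla_j\ell\cdot\nabla_j\ell\qquad\text{for all }j,k.$$

Suppose that a player replaces an undesignated action by a designated one. Against any opposing action, her running cost rises by at most $\kappa+O(\eta^{3/2})$. The second term of (10) falls by at least $\frac32\kappa-O(\eta)$. Undesignated actions are therefore strictly dominated.

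Now (3) and (11) give $L^1-\ell=O(\eta)$ and $L^2-\ell-W=O(\eta)$. For $2\le j\le n-3$, define
$$\begin{aligned}\alpha&=e_j\cdot\nabla_jL^1=1+O(\eta),&\qquad\tau_j&=f_j\cdot\nabla_jL^1=O(\eta),\\ \alpha'&=e_j\cdot\nabla_jL^2=O(\eta),&\tau_j'&=f_j\cdot\nabla_jL^2=\omega_j+O(\eta).\end{aligned}$$
Put $v=L^1-\ell$. On designated pairs, the cost of $\mathrm{MM}_1$ is
$$(\bar Qv-v)_j+\alpha A+\tau_jB,\tag{12}$$
where the last two terms are absent in states $1,n-2,n-1,n$. Since $|\alpha A+\tau_jB|\le2\eta$, a further use of (11) gives $\|v\|\le2\eta$. In inner states, therefore,
$$|\tau_j|=\bigl|\tfrac12v_{j-1}-\tfrac32v_j+v_{j+1}\bigr|\le6\eta.\tag{13}$$
We write $F_j$ for the equilibrium cost of $\mathrm{MM}_1$, so that $-\dot v_j=F_j$.

**Step 2 — Solve the local game in an inner state.**

Let $x,y\in\mathbb R^m$ be the equilibrium mixtures, and put $s=\tau_j/(20\alpha\eta)$. By (13), $|s|\le\frac12$. By (9),
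$$(\alpha Ay+\tau_jBy)_i=\alpha\eta\Bigl[\varphi\cdot y-20\eta\bigl((1-s)y_i-y_{i-1}\bigr)\Bigr].\tag{14}$$
So $\mathrm{MM}_1$ maximizes $(1-s)y_i-y_{i-1}$ over $i$. This quantity is positive at the first index in the support of $y$, and is nonpositive whenever $y_i=0$. Hence $x_i>0$ implies $y_i>0$.

Up to an additive constant, the cost matrix of $\mathrm{MM}_2$ is
$$g_j^2+\alpha'A+\tau_j'B=\eta\bigl(\omega_jI+O(\eta^{1/2})\bigr).\tag{15}$$
Choose $i$ with $x_i\ge1/m$. Then $y_i>0$, so column $i$ is a best response. By (15), $x_{i'}\ge x_i-O(\eta^{1/2})>0$ for every $i'$. Thus both players mix over all their designated actions.

It follows that $(1-s)y_i-y_{i-1}$ is independent of $i$. By (7), the only such vector with coordinate sum one is $y_i=P_i(s)/P(s)$. Substitute it into (14), add $\mu\tau_j=20\alpha\eta\mu s$, and use (8). This gives
$$\mu\tau_j+(\alpha Ay+\tau_jBy)_i=\frac{20\alpha\eta\,(m\mu+\eta)\,s^m}{P(s)}.$$
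Since $(\bar Qv-v)_j=v_{j-1}-2v_j+\mu\tau_j$, we conclude that
$$F_j=v_{j-1}-2v_j+\psi_j\tau_j^{m_j}\qquad(3\le j\le n-3),\tag{16}$$
where $\psi_j$ lies between two positive constants that depend only on the game.

**Step 3 — Solve the local game in state 2.**

Now let $x,y\in[-1,1]$ be the means of the players' signs. Put $q=\alpha\eta+\beta\tau_2=\eta(1+O(\eta))$. By (6),
$$\alpha A+\tau_2B=\tau_2+(1-\eta x)(qy-\tau_2).\tag{17}$$
By (4), (6) and the choice of $\beta$, the coefficient of $y$ in the cost of $\mathrm{MM}_2$ is
$$\sigma(3+x)+(1-\eta x)(\eta\alpha'+\beta\tau_2')=\sigma x+O(\eta^2).\tag{18}$$
Since $\sigma$ has order $\eta^{3/2}$, she answers $x=\pm1$ with $y=\mp1$. There are three cases.

- If $qy=\tau_2$, then (17) equals $\tau_2$.
- If $qy>\tau_2$, then $x=1$, $y=-1$ and $\tau_2<-q$. Here (17) equals $\eta\tau_2-(1-\eta)q\in[\tau_2,0]$.
- If $qy<\tau_2$, then $x=-1$, $y=1$ and $\tau_2>q$. Here (17) equals $(1+\eta)q-\eta\tau_2$, which lies in $[0,\tau_2]$ because $\tau_2=O(\eta)$.

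In every case, (17) equals $\vartheta\tau_2$ for some $\vartheta\in[0,1]$. Together with (12) in state 1, this gives
$$\begin{aligned}F_1&=\tfrac13v_2-\tfrac43v_1,\\ F_2&=\vartheta\bigl(-\tfrac53v_1+\tfrac16v_2+\tfrac12v_3\bigr)+\tfrac{1-\vartheta}{15}\,(v_1-17v_2+v_3).\end{aligned}\tag{19}$$

**Step 4 — Prove that $L^1(t)\equiv\ell$.**

Introduce the coordinates
$$z_1=\frac{v_2-2v_1}{12},\qquad z_j=\frac{v_j}{\ell_j}\quad(j\ge2),$$
and put $\delta_j=z_{j+1}-z_j$ for $2\le j<n$. From (19),
$$\begin{aligned}-12\dot z_1&=6\vartheta(z_3-z_1)+\tfrac25(1-\vartheta)(2z_3-26z_2-41z_1),\\-24\dot z_2&=\vartheta(10z_1-16z_2+6z_3)+\tfrac25(1-\vartheta)(2z_3-z_1-66z_2).\end{aligned}\tag{20}$$
In inner states, (16) becomes
$$-\ell_j\dot z_j=F_j=-2\ell_j\delta_{j-1}+\psi_j\tau_j^{m_j},\qquad\tau_j=\ell_j\bigl(\tfrac12\delta_j-\delta_{j-1}\bigr).\tag{21}$$
For $j\ge n-2$, equations (5) and (12) give
$$-\ell_j\dot z_j=F_j=\bar\lambda_j^+\ell_{j+1}\delta_j-\bar\lambda_j^-\ell_{j-1}\delta_{j-1}-\rho_jz_j,\tag{22}$$
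where the first term is absent for $j=n$.

Let $\zeta_j=\sup_t|z_j(t)|$ and $\zeta=\max_j\zeta_j$, and suppose that $\zeta>0$. We show by downward induction that $\zeta_j<\zeta$ for every $j$, which is a contradiction.

Assume that $\zeta_i<\zeta$ for all $i>j$. Consider any point with $z_j=\zeta$ and $|z_i|\le\zeta_i$ for $i\ne j$. The right side of the $j$th equation is strictly negative there:

- For $j=n$, we have $\delta_{n-1}\ge0$ and $\rho_n>0$.
- For $3\le j<n$, we have $\delta_{j-1}\ge0$ and $\delta_j<0$. In (21) this gives $\tau_j<0$, and $m_j$ is odd.
- For $j=1,2$, the expression multiplied by $\vartheta$ is negative because $z_3<\zeta$. The other expression is negative because $41>26+2$ and $66>1+2$.

The variables $z,\vartheta,\psi_j$ range over a compact set. Hence there is $\varepsilon>0$ such that $\dot z_j\ge\varepsilon$ for almost every $t$ with $z_j(t)>\zeta-\varepsilon$. If $z_j$ ever exceeded $\zeta-\varepsilon$, it would grow without bound. So $z_j\le\zeta-\varepsilon$ at all times.

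For fixed $\vartheta$ and $\psi_j$ the equations are odd in $z$, so the same argument applies to $-z_j$. This completes the induction and proves that $v\equiv0$.

**Step 5 — Determine $L^2$ and the strategies.**

Now $\tau_j=0$ for $2\le j\le n-3$. Steps 2 and 3 then determine the strategy of $\mathrm{MM}_2$: it is $y_i=P_i(0)/P(0)$ in inner states and $y=0$ in state 2. She uses all her designated actions, so she is indifferent among them.

Let $\xi=\nabla_jL^2$ range over a ball of radius $O(\eta)$ about $\nabla_j(\ell+W)$, chosen to contain all the values allowed by Step 1 in its interior. We claim that her indifference equations have a unique solution $x$, smooth in $\xi$, and that her resulting cost is
$$(\bar QL^2-L^2)_j+\chi_j(\xi),\qquad\text{where }\chi_j\text{ has Lipschitz constant }O(\eta^{1/2}).\tag{23}$$

In an inner state, write (15) as $\eta M(\xi)$. The matrix $M$ is close to $\omega_jI$ and has derivative $O(1)$ in $\xi$. So $x^\top$ is the normalization of $\mathbf 1^\top M^{-1}$, and $\chi_j=\eta/(\mathbf 1^\top M^{-1}\mathbf 1)$ has derivative $O(\eta)$.

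In state 2, the left side of (18) must vanish. It is affine in $x$ with slope $\sigma(1+O(\eta))$, and its derivative in $\xi$ is $O(\eta)$. Thus $x=O(\eta^{1/2})$ and $\partial x/\partial\xi=O(\eta^{-1/2})$. Consequently,
$$\chi_2=25+\sigma(31-3x)+\eta x\tau_2'$$
has derivative $O(\eta^{1/2})$. In the other four states, $\chi_j$ is constant. This proves the claim.

Let $u$ be the difference of the functions $L^2$ in two equilibria. For small $\eta$, (11) and (23) give $\sup_t\|u\|\le\frac12\sup_t\|u\|$. Hence $L^2$ is unique, and so is the strategy of $\mathrm{MM}_1$. A stationary equilibrium exists, so it is the only Markov equilibrium. This proves part (i). We have also shown that $\pi_0$ gives positive probability to every designated action.

### B.3 The discretization error

The parameters are now fixed, and asymptotic notation refers to $\Delta\to0$. Let $(\pi_\Delta,V_\Delta)$ be stationary equilibria of either discretization. By Theorem 1, they converge uniformly to $(\pi_0,V_0)$, and all estimates below are uniform over them. Define $L^k,v,z,\delta_j,\tau_j$ from $V_\Delta$ as before.

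**Step 1 — Derive the perturbed equations.**

Undesignated actions are strictly dominated at $V_0$, and $\pi_0$ uses every designated action. For small $\Delta$, the supports of $\pi_\Delta$ are therefore exactly the designated sets.

Let $M_j$ and $R_j$ be the matrices of $-H_j^1(\cdot\,;V^1_\Delta)$ and $R_j^1(\cdot\,;V_0^1)$ on designated pairs. By (1) and Lemma 5(b),
$$\bigl(M_j-\Delta R_j+o(\Delta)\bigr)\,\pi^2_\Delta(\cdot|j)=0.\tag{24}$$

Consider the square linear system $M_jy=F_j\mathbf 1$, $\mathbf 1^\top y=1$, in the unknowns $(y,F_j)$. By (14) and (17), it has a unique solution at and near $V_0^1$. The resulting $F_j$ are given by (16) and (21) in inner states, by (19) with $\vartheta=1$ in states 1 and 2, and by (22) in the last three states.

The transposed system $w^\top M_j=F\mathbf 1^\top$, $w^\top\mathbf 1=1$ is then also nonsingular, and multiplying it by $y$ shows that $F=F_j$. Its solution $w$ converges to a vector $w_j$ as $\Delta\to0$. Multiplying (24) by $w^\top$ gives
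$$F_j=\Delta\bar R_j+o(\Delta),\qquad\bar R_j=w_j^\top R_j\,\pi_0^2(\cdot|j).\tag{25}$$

With $\vartheta=1$, equations (19) and (16) give two exact identities:
$$4F_2-5F_1=2v_3-v_2=24\delta_2,\qquad F_3+4F_2-5F_1=\psi_3\tau_3^{m_3}.$$
Hence
$$\delta_2=O(\Delta),\qquad\psi_3\tau_3^{m_3}=\Lambda\Delta+o(\Delta),\qquad\Lambda=\bar R_3+4\bar R_2-5\bar R_1.\tag{26}$$

**Step 2 — Show that $\Lambda\ne0$.**

Consider $\mathcal G_\Delta$ first. At $V_0^1=200-\ell$, every designated row has $H_j^1=0$ against $\pi_0^2(\cdot|j)$, and its reward is $200-\rho_j$. By (2), every entry of $R_j\pi_0^2(\cdot|j)$ therefore equals
$$(200-\rho_j)-\tfrac12(200-\ell_j)=100-\rho_j+\tfrac12\ell_j.$$
Since $w_j^\top\mathbf 1=1$, this number is $\bar R_j$. Thus
$$\Lambda=106+4\cdot87-5\cdot\tfrac{181}2=\tfrac32 .$$

For $\widetilde{\mathcal G}_\Delta$, formula (2) and $H_1^1(a^\circ;V_0^1)=0$ give
$$\bar R_1=\tfrac16H_2^1(a^\circ;V_0^1)=-\tfrac16\bigl(25+\nu_2(a^\circ)\kappa\bigr).$$
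The quantities $V_0^1$, $\pi_0^2$ and $w_j$ do not depend on $\nu_2(a^\circ)$. Neither do $R_2$ and $R_3$, because $a^\circ$ is not designated in state 2 or state 3. So the two choices of $\nu_2(a^\circ)$ give different values of $\Lambda$. We fix a choice for which $\Lambda\neq0$.

**Step 3 — Propagate the error along the price grid.**

Let $\theta^{(j)}=(m_3\cdots m_j)^{-1}$. By (26), $|\tau_3|\asymp\Delta^{\theta^{(3)}}$, which dominates $\delta_2$. The second formula in (21) gives $|\delta_3|\asymp\Delta^{\theta^{(3)}}$.

Suppose that $|\delta_{j-1}|\asymp\Delta^{\theta^{(j-1)}}$ for an inner state $j\ge4$. By (25), $F_j=O(\Delta)$, which is negligible compared with $\delta_{j-1}$. The first formula in (21) gives $|\tau_j|\asymp\Delta^{\theta^{(j)}}$. This dominates $\delta_{j-1}$, so the second formula gives $|\delta_j|\asymp\Delta^{\theta^{(j)}}$. By induction,
$$|\delta_{n-3}|\asymp\Delta^\theta,\qquad\delta_j=O(\Delta^\theta)\quad(2\le j\le n-3).$$

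Since $\rho_{n-2}=0$, equation (22) in state $n-2$ gives $\delta_{n-2}=O(\Delta^\theta)$. In the last two states it gives
$$21\bar\lambda_{n-1}^+(z_n-z_{n-1})-25z_{n-1}=O(\Delta^\theta),\qquad8(z_{n-1}-z_n)-20z_n=O(\Delta).$$
This system is strictly diagonally dominant, so $z_{n-1}$ and $z_n$ are $O(\Delta^\theta)$. The bounds on the $\delta_j$ extend this to all $z_j$ with $j\ge2$, and $F_1=O(\Delta)$ extends it to $v_1$. Together with the lower bound on $|\delta_{n-3}|$, this proves
$$\|V_\Delta^1-V_0^1\|\asymp\Delta^\theta.\tag{27}$$

**Step 4 — Bound the other value and the strategies.**

The indifference equations of $\mathrm{MM}_2$ are also nonsingular, so the argument for (25) shows that (23) is $O(\Delta)$. The contraction estimate in Step 5 of Section B.2 then gives $\|V_\Delta^2-V_0^2\|=O(\Delta)$.

By nonsingularity, each player's strategy is within $O(\Delta)$ of a smooth function of the other player's value. Hence $\|\pi_\Delta-\pi_0\|=O(\Delta^\theta)$.

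Conversely, $H^1(\pi_\Delta;V_\Delta^1)=O(\Delta)$ by (1), and so
$$V_\Delta^1=\bigl(I-Q(\pi_\Delta)\bigr)^{-1}r^1(\pi_\Delta)+O(\Delta).$$
The main term is Lipschitz in $\pi_\Delta$ and equals $V_0^1$ at $\pi_0$. By (27), $\|\pi_\Delta-\pi_0\|$ is at least a positive multiple of $\Delta^\theta$. This proves part (ii). ∎

## C Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Theorem 1, with $|\mathcal A|=(N+1)^2$ and $n+1=2N$, gives
$$\log(1/\theta_N)\le2N\log\bigl(2(N+1)^2+2\bigr)=4N\log N+O(N).$$
In Theorem 2, let $m_j$ be the largest odd integer not exceeding $\bar m_j$. Since $\lfloor(i+1)/4\rfloor\ge i/6$ for $i\ge3$, we have $m_j\ge j(2N-j)/72$. By Stirling's formula,
$$\log(1/\theta_N)\ge\sum_{j=3}^{2N-4}\log\frac{j(2N-j)}{72}=4N\log N+O(N).$$
Both theorems cover values and strategies, under both discretizations. ∎

*Proof of Proposition 4.* Let $E(\gamma)$ be the set of stationary equilibria of $\mathcal G_0$ at discount rate $\gamma$, together with their values. By Lemma 5(b) and existence, it is nonempty and compact, and its graph is semialgebraic. The maximum and minimum of each coordinate over $E(\gamma)$ are therefore semialgebraic functions of $\gamma$. All these functions are differentiable outside one finite set.

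Put $\gamma_\Delta=(e^{\gamma\Delta}-1)/\Delta=\gamma+O(\Delta)$ and $U=e^{-\gamma\Delta}V$. For $\mathcal G_\Delta$,
$$H_\Delta^k(a;V)=r^k(a)+Q(a)U-\gamma_\Delta U.$$
By Lemma 5(b), $(\pi_\Delta,e^{-\gamma\Delta}V_\Delta)\in E(\gamma_\Delta)$. If $\gamma$ lies outside the finite set and $E(\gamma)$ is a single point, then every point of $E(\gamma_\Delta)$ is within $O(\Delta)$ of it. ∎
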